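# The Integrality Gap of Compact Linear Formulations for the Target Visitation Problem with Two Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Target Visitation Problem (TVP) asks for a route that balances travel costs against preferences on the visiting order. We determine how far its linear programming relaxations can be strengthened when all sites lie at one of two locations. Gaps refer to the sum of travel costs and forfeited rewards, and the constraints of a formulation may depend on the number $n$ of sites only. The refined formulations of Mallach have gap $\Omega(n)$ on these instances, even when combined with complete descriptions of the underlying path and ordering polytopes. We give a formulation of polynomial size with gap $O(n^{1/3}\log n)$ for two locations and arbitrary rewards. Our main result is that the exponent is optimal: for every $\varepsilon>0$, every linear formulation of polynomial size has gap at least $n^{1/3-\varepsilon}$ for large $n$, whatever additional variables it uses. This bound is unconditional and already holds for acyclic binary rewards.

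**Keywords and phrases** Target visitation problem, Linear ordering problem, Extended formulations, Integrality gap, Nonnegative rank

## 1 Introduction

An instance of the Target Visitation Problem (TVP) consists of $n$ sites, rewards $p_{uv}$ for visiting $u$ at any time before $v$, and costs $c_{uv}$ for visiting $v$ directly after $u$. One seeks a permutation that maximizes the rewards minus the costs.

Building on work of Hildenbrandt [12], Mallach [16] derived refined integer programs for the TVP. The strongest relaxation among them, that of TVP-XYB, uses variables for ordered triples of sites. He suggests further facet classes as a source of additional strength. This raises the question of how much any polynomial number of new variables and inequalities can achieve.

We answer this question for the simplest symmetric metric, in which every site lies at one of two locations and changing location costs one unit. Relaxations are compared by their worst-case gap with respect to the *loss*, the sum of travel costs and forfeited rewards. As in [12, 16], the data enter the objective function only. For two locations, we prove the following.

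- TVP-XYB has gap $\Omega(n)$ (Proposition 2).
- A formulation of polynomial size has gap $O(n^{1/3}\log n)$ (Theorem 5).
- Every linear formulation of polynomial size has gap at least $n^{1/3-o(1)}$ (Theorem 12).

The lower bound therefore applies to symmetric metric costs in general. It covers, for example, TVP-XYB with the subtour elimination constraints, all facets supported on a bounded number of sites, and any fixed number of lift-and-project rounds. It is caused by the feature that distinguishes the TVP from routing with precedence constraints, namely that preferences may be violated at a price. If they are mandatory, our formulation is accurate up to one unit for two locations (Proposition 4).

Section 2 fixes the model and reviews earlier work. Section 3 analyzes TVP-XYB and its strengthening. Section 4 constructs a signed measure that looks like a probability distribution on any few variables, and Section 5 turns it into the lower bound. Section 6 concludes.

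## 2 Preliminaries and Related Work

Let $\pi(u)\in[n]$ be the position of site $u$. As in [16], $x_{uv}$ indicates $\pi(v)=\pi(u)+1$, $y_{uv}$ indicates $\pi(u)<\pi(v)$, and $b_{uvw}=y_{uv}y_{vw}$. We write $y_{vu}=1-y_{uv}$ for $u\neq v$, and $y_{uu}=0$. With $w_{uv}=\max\{p_{uv}-p_{vu},0\}$, the TVP objective equals $\sum_{u<v}\max\{p_{uv},p_{vu}\}$ minus

$$\operatorname{loss}=\sum_{u\ne v}c_{uv}x_{uv}+\sum_{u\ne v}w_{uv}y_{vu}.$$

We call the two sums *travel* and *regret*. The pairs $(u,v)$ with $w_{uv}>0$ are the *preference arcs*. A *two-location instance* has $c_{uv}=|\chi(u)-\chi(v)|$ for some $\chi:[n]\to\{0,1\}$.

A *formulation* is a polyhedron in the variables $x$, $y$ and arbitrary further variables whose projection contains the vectors $(x,y)$ of all permutations. It does not depend on $c$ or $p$. Its *size* is its number of inequalities, and *compact* means of polynomial size. Let LP and OPT be the minimum loss over the formulation and over the permutations. The *gap* on a class of instances is the least $\rho$ such that $\mathrm{LP}\ge\mathrm{OPT}/\rho$ throughout the class.

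The connection between formulations and nonnegative factorizations is due to Yannakakis [20] and was extended to approximations in [4]. Chan et al. [5] and Kothari, Meka and Raghavendra [15] transfer gaps of the Sherali–Adams hierarchy [19] to arbitrary formulations of constraint satisfaction problems. We follow this strategy. Their transfer enlarges instances polynomially, however, and in a route the added sites must be visited too. We therefore need a different encoding.

For the metric TSP, formulations that achieve certain constant factors need exponential size [21], while compact formulations achieve a constant gap. For symmetric metrics with precedence constraints, Charikar et al. [6] prove conditional polylogarithmic inapproximability; see also [1]. The case of equidistant locations with mandatory precedences is studied in [7]. We know of no earlier unconditional polynomial gap for the TVP with symmetric metric costs.

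Several tools are adapted from elsewhere. The ball growing in Theorem 5 goes back to [2]. Extrapolating distributions to an impossible parameter value is familiar from [11]. Lemma 9 is a weak form of the level inequalities for global functions in [13, 14], proved by the symmetrization method described in [17, Chapter 10]. Lemma 10 alternates the density-restoring partition of [10] between two sides, in the spirit of [15]. Global rectangles are combined with level inequalities in [9].

We use two results without proof.

- **Feedback arc sets** [8, 18]. Suppose nonnegative lengths $\ell_e$ give every cycle of an $n$-vertex digraph length at least one. Then, for all weights $w\ge0$, there is a feedback arc set of weight $O(\log n\log\log n)\sum_e w_e\ell_e$.
- **Bonami's inequality** [17, Chapter 9]. A polynomial $f$ of degree at most $\ell$ in independent uniform signs satisfies $\|f\|_s\le s^{\ell/2}\|f\|_2$ for $s\ge2$.

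All our examples use the following rewards, given by the standard two-step spanner of a line (see [3]). Let $u_1,\dots,u_\ell$ be a list of distinct sites. For $i<j$, put $p_{u_iu_j}=1$ if, for some $s\ge0$, either $j$ is the least multiple of $2^s$ that is at least $i$, or $i$ is the greatest multiple of $2^s$ that is at most $j$. All other rewards are zero. These *list rewards* have $O(\ell\log \ell)$ preference arcs, which form an acyclic digraph.

► **Lemma 1.** *If the location changes $A$ times along the list, then $\mathrm{OPT}\ge A/4$.*

**Proof.** Given a permutation, delete both ends of every violated arc from the list. Let $u_i,u_j$ remain, with $i<j$, and let $h\in[i,j]$ be divisible by the highest power $2^s$. It is the only multiple of $2^s$ in $[i,j]$. So each of $(u_i,u_h)$ and $(u_h,u_j)$ either has equal ends or is an arc, and these arcs are respected. Thus the remaining sites are visited in list order. Each deletion removes at most two location changes, so travel $\ge A-4\cdot$regret. ◀

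## 3 The Strength of Two Compact Formulations

The relaxation of TVP-XYB consists of constraints on $x$ alone, constraints on $(y,b)$ alone, and the linking inequalities

$$x_{uv}\le b_{uvw}+b_{wuv}\qquad\text{for distinct }u,v,w. \tag{1}$$

It is at least as strong as the other refined relaxations in [16].

► **Proposition 2.** *For $n\ge14$, TVP-XYB has gap at least $(n-13)/12$ on two-location instances. This remains true after adding all valid inequalities in $x$ alone and all valid inequalities in $(y,b)$ alone.*

**Proof.** Take list rewards on $\ell=\lfloor(n-8)/3\rfloor$ sites with alternating locations, and at least $\ell+4$ unlisted sites at each location. By Lemma 1, $\mathrm{OPT}\ge(n-13)/12$.

Let $(y,b)$ be the average over all permutations that respect the list. Let $x$ be the average over all paths that change location once and have no two listed sites adjacent. This point has loss one, and only (1) needs checking.

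If $u$ and $v$ are listed, then $x_{uv}=0$. Otherwise, symmetry among the unlisted sites of one location gives $x_{uv}\le1/(\ell+3)$. Restrict the random permutation defining $(y,b)$ to the list and $u,v,w$. An unlisted member of $\{u,v\}$ is inserted uniformly into one of at most $\ell+3$ places. Hence $u$ directly precedes $v$ in the restriction with probability at least $1/(\ell+3)$, which proves (1). ◀

The second formulation, **TVP-P**, is of Sherali–Adams type. It has a nonnegative variable for each placement of at most seven sites at distinct positions. Its remaining constraints are a minimum equation system for the $n!$ incidence vectors, and $x,y,b$ are the evident sums of these variables. Its size is $O(n^{14})$.

A feasible point defines a linear functional $\tilde{\mathbb E}$ on the span of the placement indicators, with $\tilde{\mathbb E}1=1$. It is nonnegative on every nonnegative function that can be evaluated by at most seven adaptive queries, each asking for the position of a site or for the site at a position. In particular, the constraints of the relaxation of TVP-XYB hold, as does $y_{vu}\le y_{vu'}+y_{u'u}$.

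Let $\chi[r]$ be the location of the site at position $r$. The travel of a feasible point is $L=\sum_r\tilde{\mathbb E}\,|\chi[r+1]-\chi[r]|$.

► **Lemma 3.** *Let $A$ indicate a placement of at most three sites, and let $r_0<\dots<r_l$ be positions. Then*

$$\tilde{\mathbb E}\big[A\,|\chi[r_l]-\chi[r_0]|\big]\le\sum_{i=1}^l\tilde{\mathbb E}\big[A\,|\chi[r_i]-\chi[r_{i-1}]|\big].$$

**Proof.** Put $s=\chi[r_l]-\chi[r_0]$ and $s_i=\chi[r_i]-\chi[r_{i-1}]$. Then $|s|=s^2=\sum_i ss_i$. Each function $A(|s_i|-ss_i)$ is nonnegative and needs at most seven queries. ◀

Summing over the placements of two sites at different locations shows that $L\ge1$ whenever both locations are occupied.

► **Proposition 4.** *Consider two locations and an acyclic digraph of mandatory precedences. If a feasible point of TVP-P has $y_{vu}=0$ for every arc $(u,v)$, then some permutation respects all arcs and has travel at most $L+1$.*

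**Proof.** Let $T_u\in[0,L]$ be the value of $\tilde{\mathbb E}$ on the number of location changes up to position $\pi(u)$. Lemma 3 gives $T_v-T_u\ge c_{uv}$ on every arc. So the largest number $a(v)$ of location changes on a directed path ending in $v$ is at most $L$. Visit the locations alternately. Serve $v$ in the first visit to its location whose number exceeds $a(v)$, using a topological order within each visit. This respects all arcs and needs at most $L+2$ visits. ◀

For violable preferences, this argument incurs an error of up to $ny_{vu}$ on each arc. We reduce the error by counting location changes only on a coarse grid and within a window.

► **Theorem 5.** *TVP-P has gap $O(n^{1/3}\log n)$ on two-location instances with arbitrary rewards.*

**Proof.** Take a feasible point with travel $L$ and regret $W$. We delete preference arcs of small total weight and then construct a permutation respecting all others. Put

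$$D=\lceil n^{1/3}\rceil,\qquad H=D^2,\qquad R=8(10\log_2n+3)H,\qquad \Gamma=2R/D+4.$$

Thus $D\le\Gamma=O(D\log n)$.

With length $y_{vu}$ on the arc $(u,v)$, every cycle has length at least one. Delete a feedback arc set of weight $O(\log n\log\log n)W$. If only one location is occupied we are done, so assume $L\ge1$. Also delete all arcs with $y_{vu}>1/(4\Gamma)$, whose weight is at most $4\Gamma W$.

*Bad sites.* The grid positions are $1,1+D,1+2D,\dots$. Let $g(u)$ be the last grid position not exceeding $\pi(u)$, and put $e_u=\tilde{\mathbb E}\,|\chi(u)-\chi[g(u)]|$. Summing by positions and using Lemma 3 gives $\sum_ue_u\le DL$. Call $u$ *bad* if $e_u>1/8$. There are at most $8DL$ bad sites.

*Groups.* Let $\bar\pi(u)=\tilde{\mathbb E}\pi(u)$ and $\delta(u,v)=\tilde{\mathbb E}|\pi(u)-\pi(v)|$. Then $\delta$ is a metric, and

$$0\le\delta(u,v)\le\bar\pi(v)-\bar\pi(u)+2ny_{vu}.\tag{2}$$

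Partition the sites by $\bar\pi$ into randomly shifted intervals of length $H$. This gives at most $D+2$ groups, which we serve in order. Delete every arc $(u,v)$ leading to an earlier group. By (2), this happens with probability at most $2Dy_{vu}$. Within a group, $y_{vu}\le1/D$ implies $\delta(u,v)\le3H$. In particular, this holds for every remaining arc inside a group.

*Rounds.* Let $U$ be the unserved part of the current group, and start with $U'=U$. Pick a center $v\in U'$. Take the least $i\ge0$ for which the $\delta$-ball around $v$ of radius $10H(i+1)$ in $U'$ has at most twice as many sites as that of radius $10Hi$. Then $i\le\log_2n$. Call the smaller ball a *core*, remove the larger one from $U'$, and repeat until $U'$ is empty. The cores contain at least half of $U$ and are more than $10H$ apart.

Choose one uniform $s\in[0,1/D]$. Enlarge each core $C$ to

$$X_C=\{u\in U:\ y_{vu}\le s\text{ for some }v\in C\}.$$

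These sets are more than $4H$ apart, so they are disjoint and no remaining arc joins two of them. Every site of $X_C$ is within distance $R/8$ of its center. The current round serves their union $X$.

Delete all arcs $(u,u')$ from $U\setminus X$ to $X$. Since $y_{vu}\le y_{vu'}+y_{u'u}$, this happens with probability at most $Dy_{u'u}$. Each group needs at most $1+\log_2n$ rounds.

*Phases.* Let $u\in X_C$, and let $v$ be the center of $C$. Define

$$T_u=\tilde{\mathbb E}\sum_r|\chi[r+D]-\chi[r]|,$$

where $r$ ranges over the grid positions with $r<g(u)$ and $|r-\pi(v)|\le R+D$. This window has at most $\Gamma-1$ grid positions. By Lemma 3, $0\le T_u\le L$. We claim that every arc $(u,u')$ in $X_C$ satisfies

$$T_{u'}-T_u\ge c_{uu'}\left(\tfrac34-e_u-e_{u'}\right)-\Gamma y_{u'u}.\tag{3}$$

To see this, split the left side according to the placement $A$ of $u,u',v$. If $u'$ precedes $u$, the contribution is at least $-(\Gamma-1)\tilde{\mathbb E}A$. Otherwise it is nonnegative. If $u$ precedes $u'$ and both are within $R$ positions of $v$, then Lemma 3 bounds it below by $\tilde{\mathbb E}[A\,|\chi[g(u')]-\chi[g(u)]|]$. By Markov's inequality, placements of this last kind have total value at least $3/4-y_{u'u}$. Replacing the locations at the grid positions by those of $u$ and $u'$ costs at most $e_u+e_{u'}$. This proves (3).

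Partition $X$ by $T$ into randomly shifted half-open intervals of length $1/4$. This gives at most $4L+2$ phases, which we serve in order. Delete every arc $(u,u')$ leading to an earlier phase. The case analysis above also gives $T_{u'}-T_u\ge-\Gamma y_{u'u}$, so this happens with probability at most $4\Gamma y_{u'u}$.

By (3), a remaining arc within a phase either has a bad end or joins sites at the same location. Order the phase topologically, cut this order at the bad sites, and sort each segment stably by location. A phase with $j$ bad sites then needs at most $3j+2$ visits to locations.

The resulting permutation respects all remaining arcs. Its travel is $O(D\log n)L$, and the deleted arcs have expected weight $O(D\log n)W$. ◀

## 4 A Locally Consistent Signed Measure

Fix integers $k\ge2$ and $q\ge1$, and let $B$ be a sufficiently large multiple of three. From now on, implicit constants may depend on $k$ and $q$. Put

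$$K=B^{3k},\qquad Q=B^{4k},\qquad h=4kq,\qquad m=B^h=Q^q,\qquad M=2^{h+1}m^2.$$

For $j\in[m]$, let $\zeta_j=1,-1,0$ according as $j\equiv1,2,0\pmod 3$. Every sum of consecutive terms has absolute value at most one. Let $V=\{j:\zeta_j\ne-1\}$.

A *configuration* $\omega=(t,z)$ has variables $t_j\in[M]$ for $j\in V$ and $z_r\in\{0,1\}$ for $r\in[M]$. Think of a route divided into $M$ slots, with slot $r$ spent at location $z_r$ and list entry $j$ served in slot $t_j$. A configuration is *regular* if $t$ is strictly increasing and $z_{t_j}=\zeta_j$ for all $j\in V$. Regularity forces $\sum_rz_r\ge m/3$. The next lemma hides this from all tests on $k$ variables.

► **Lemma 6.** *There is a signed measure $\Lambda=\Lambda_0+(K/m)\Psi$ on the configurations with the following properties.*

1. *$\Psi$ is a probability measure. $\Lambda_0$ is supported on regular configurations and has total mass one and total variation $O(1)$.*
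2. *$\Lambda(\sum_rz_r)=O(K\log M)$.*
3. *$\Lambda(f)\ge0$ for every nonnegative function $f$ of at most $k$ variables.*

**Proof.** *Construction of $\Lambda_0$.* Identify $[m]$, from left to right, with the leaves of the complete $B$-ary tree of height $h$. Put $N_s=m(2B)^s$. A node of height $s$ receives an interval of $2N_s$ slots as its *range*, and the root receives $[M]$. It selects a subinterval of length $N_s$ at an independent uniform offset in $\{0,\dots,N_s-1\}$. An inner node divides this subinterval, in order, into the ranges of its children. A leaf $j$ takes the first slot of its subinterval as $t_j$. Thus $t_1<\dots<t_m$. Define $\varphi(t_j)=\zeta_j$, and $\varphi(r)=0$ for all other slots.

For $\lambda\in[0,1]$, put $z_r=\varphi(r)$ where $\varphi(r)\ge0$. Where $\varphi(r)=-1$, let $z_r=1$ independently with probability $\lambda$. This defines a distribution $P_\lambda$ on regular configurations. The expectation of a function of at most $k$ variables is a polynomial in $\lambda$ of degree at most $k$. Let $\Lambda_0$ be the Lagrange combination of $P_0,P_{1/k},\dots,P_1$ that evaluates such polynomials at $\lambda=-1$. Its coefficients depend only on $k$ and sum to one. Moreover, $\Lambda_0(\sum_rz_r)=\sum_j\zeta_j=0$.

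*Construction of $\Psi$.* For a set $J$ of slots, let $\Delta(r,J)=\max\{m,\operatorname{dist}(r,J)\}$, with $\Delta(r,\emptyset)=M$. If $|J|\le k$, then

$$\sum_r1/\Delta(r,J)=O(\log M).\tag{4}$$

Choose *anchors* $\gamma_1,\dots,\gamma_k\in[M]$ successively, with $\gamma_i=r$ having probability proportional to $1/\Delta(r,\{\gamma_1,\dots,\gamma_{i-1}\})$. Given the anchors, all variables are independent. Each $t_j$ is a uniformly chosen anchor, and $z_r=1$ with probability $m/(2\Delta(r,\{\gamma_1,\dots,\gamma_k\}))\le1/2$. This gives property 1, and (4) gives property 2.

*Reduction of property 3.* It suffices to consider events

$$\mathcal E=\{t_S=\tau,\ z=1\text{ on }R_1,\ z=0\text{ on }R_0\},\qquad |S|+|R_0|+|R_1|\le k,$$

with $S\subseteq V$ and $R_0\cap R_1=\emptyset$. By construction,

$$\Lambda_0(\mathcal E)=\mathbb E\Big[\mathbf 1(t_S=\tau)\prod_{r\in R_1}\varphi(r)\prod_{r\in R_0}(1-\varphi(r))\Big].$$

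We may assume that the slots in $\tau$ are distinct. On $t_S=\tau$, the factors belonging to these slots are constants in $\{0,1\}$, and we may assume that they are all one. Expanding the other factors gives at most $2^k$ terms $\pm E_R$, where

$$E_R=\mathbb E\Big[\mathbf 1(t_S=\tau)\prod_{r\in R}\varphi(r)\Big],\qquad R_1\setminus\tau\subseteq R\subseteq(R_0\cup R_1)\setminus\tau.$$

A term with $R=\emptyset$ is nonnegative. Fix $R\ne\emptyset$. Enumerate $\tau\cup R$ as $r_1,\dots,r_l$, beginning with $\tau$, and put $\Delta_i=\Delta(r_i,\{r_1,\dots,r_{i-1}\})$. We show that

$$|E_R|=O(B^{2k})\,\frac{m^{|R|-1}}{\prod_i\Delta_i},\qquad \Psi(\mathcal E)=\Omega\big((\log M)^{-k}\big)\,\frac{m^{|R|}}{\prod_i\Delta_i}.\tag{5}$$

Since $\log M=O(\log B)$, this gives $\Lambda_0(\mathcal E)\ge-(K/m)\Psi(\mathcal E)$ for large $B$, as required.

*First bound in (5).* Let $J$ be a set of at most $k$ leaves, and condition on their offsets and those of their ancestors. The other leaves are partitioned into $O(B)$ maximal subtrees disjoint from $J$. Consider one of them, of height $s$. If a slot $r$ lies in its range, then $\Delta(r,t_J)\le2BN_s$. Indeed, the parent's selected interval contains both $r$ and a slot of $t_J$, and the case $J=\emptyset$ is immediate.

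Fix also the offsets strictly below the root of this subtree. The root's offset translates all its leaves together. Each leaf therefore lands on $r$ with probability zero or $1/N_s$, and the leaves of the latter kind are consecutive. Averaging over the additional conditioning, we obtain

$$\Pr(t_j=r)\le\frac{2B}{\Delta(r,t_J)}\quad(j\notin J),\qquad \Big|\sum_{j\notin J}\zeta_j\Pr(t_j=r)\Big|=\frac{O(B^2)}{\Delta(r,t_J)}.$$

In $E_R$, sum over the at most $m^{|R|-1}$ choices of leaves occupying $R\setminus\{r_l\}$. Distinct slots require distinct leaves. Apply the first estimate successively to $r_1,\dots,r_{l-1}$ and the second to $r_l$. This proves the first bound.

*Second bound in (5).* For $r_i\in\tau$, require $\gamma_i=r_i$. For $r_i\in R$, put $\rho_i=\Delta(r_i,(\tau\cup R)\setminus\{r_i\})\le\Delta_i$ and require $|\gamma_i-r_i|\le\rho_i$. At least $\rho_i$ slots satisfy the latter requirement.

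Suppose the earlier anchors meet their requirements, and let $r_{i'}$ be the earlier slot nearest to $r_i$. Then $|\gamma_{i'}-r_{i'}|\le\Delta_i$, so every admissible value of $\gamma_i$ is within $3\Delta_i$ of $\gamma_{i'}$. By (4), it has probability $\Omega(1/(\Delta_i\log M))$. This also holds for $i=1$.

Given such anchors, $t_S=\tau$ has probability at least $k^{-k}$. The value prescribed for $z_{r_i}$ with $r_i\in R$ has probability at least $m/(2\rho_i)$. Every other prescribed value of $z$ has probability at least $1/2$. On multiplying, the factors $\rho_i$ cancel, which proves the second bound. ◀

## 5 A Lower Bound for All Compact Formulations

We now encode a configuration jointly in an instance and a permutation, so that neither alone carries any information about it. Let $k=4d$ with $d\ge2$, let $\eta=1/Q$, and suppose that

$$mMQ^3\le n\le2mMQ^3.$$

Divide $[n]$ into consecutive *columns*, indexed by $V$ in increasing order, with at least $MQ^3$ sites each.

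Given $\omega=(t,z)$, draw a uniform $\alpha\in\{0,1\}^{Q^2}$. Then treat the sites independently. A site $u$ in column $j$ receives a *label* $\beta_u$, a location, and possibly a mark, as follows.

- With probability $\eta$, the label is a uniform *active* label $(r,\sigma)\in[M]\times\{0,1\}$, and the location is $z_r\oplus\sigma$. If $r=t_j$, the site is marked with probability $\eta$. Otherwise it is unmarked.
- With probability $1-\eta$, the label is a uniform *idle* label $(i,\sigma)\in[Q^2]\times\{0,1\}$. The location is $\alpha_i\oplus\sigma$, and the site is unmarked.

The *symbol* $a_u$ records the location and the mark.

The string $a$ determines a two-location instance with list rewards. Its list consists, in increasing order, of the marked sites whose location equals $\zeta_j$ for their column $j$. The string $\beta$ determines a permutation by sorting the sites by label, with ties broken by site number. Here the active labels with $\sigma=0$ come first, ordered by $r$. They are followed by those with $\sigma=1$, ordered by $r$, and then by the idle labels. Write $\operatorname{loss}(a,\beta)$ for the resulting loss.

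For fixed $\omega$ and $\alpha$, each of $a$ and $\beta$ has a product distribution that depends on neither $\omega$ nor $\alpha$. In particular, a location is uniform and independent of the mark, which has probability $\eta^2/M$. We denote both product measures by $\mu$, and norms refer to them. Mixing the joint distributions with the weights $\Lambda(\omega)$ gives a signed measure $\Lambda^*$ on the pairs $(a,\beta)$. The weights $|\Lambda(\omega)|$ give a nonnegative measure $\nu$ of mass $O(1)$.

► **Lemma 7.** $\Lambda^*(\operatorname{loss})\le O(Q^2)$.

**Proof.** If $\omega$ is regular, a listed site in column $j$ has the active label $(t_j,0)$. The permutation then respects the list, so $\Lambda_0$ contributes no regret. The expected list length is $n\eta^2/(2M)\le mQ$. Hence $(K/m)\Psi$ contributes regret $O(KQ\log n)=O(Q^2)$.

Every label has probability at least $\eta/(2M)$, so all labels occur except with probability at most $ne^{-Q}$. Up to an error of $o(1)$, we may therefore replace travel by the number of location changes between consecutive labels. A change between the active labels $(r,\sigma)$ and $(r+1,\sigma)$ is at most $z_r+z_{r+1}$. There are $2Q^2+1$ other consecutive pairs, each contributing at most one. These inequalities involve at most two variables of $\omega$, so $\Lambda$ preserves them. By Lemma 6, travel contributes at most $O(K\log M+Q^2)=O(Q^2)$. ◀

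It remains to show that $\Lambda^*$ is almost nonnegative on every *rectangle* $\mathcal A\times\mathcal B$ of symbol strings and label strings. We use the orthogonal (Efron–Stein) decomposition $f=\sum_Pf^{=P}$ on a product space. The function $f^{=P}$ depends only on the coordinates in $P$ and has mean zero in each of them. Sets are identified with their indicator functions.

► **Lemma 8.** *Let $f$ be a function of $a_P$ with mean zero in each coordinate. Let $\alpha$ be uniform subject to at most $d$ prescribed entries, and put $F(\omega,\beta_P)=\mathbb E[f\mid\omega,\beta_P]$. Then $\|F(\omega,\cdot)\|_2$ does not depend on $\omega$ and is $O(\eta^{\min\{|P|,d\}/2})\|f\|_2$.*

**Proof.** For a site in column $j$, rename the active label $(r,\sigma)$ as $(r-t_j\bmod M,\ \sigma\oplus z_r)$. This preserves $\mu$ and removes all dependence on $\omega$, which proves the first claim.

For one site, let $T_\alpha$ map a function of its symbol to the conditional expectation given its label. This is a contraction. Let $f_1,f_2$ have mean zero and norm one. On unmarked symbols, write $f_i=\xi_i+\psi_i(-1)^{\text{location}}$. A mark has probability $\eta^2/M\le\eta\le1/2$, so $\xi_i^2+\psi_i^2\le2$. The zero mean and Cauchy–Schwarz give $\xi_i^2\le4\eta$.

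Put $\theta=Q^{-2}\sum_i(-1)^{\alpha_i+\alpha'_i}$. The idle labels contribute $(1-\eta)(\xi_1\xi_2+\psi_1\psi_2\theta)$ to $\langle T_\alpha f_1,T_{\alpha'}f_2\rangle$. The active labels contribute to each of $\|T_\alpha f_1\|_2^2$ and $\|T_{\alpha'}f_2\|_2^2$ at most

$$\eta\Big(2(\xi_i^2+\psi_i^2)+\frac{2\eta^2}{M}\,\mathbb E[f_i^2\mid\text{marked}]\Big)\le6\eta.$$

Thus $T_{\alpha'}^*T_\alpha$ has norm at most $\min\{1,2|\theta|+10\eta\}$ on mean-zero functions. Operator norms multiply under tensor products. Taking two independent copies $\alpha,\alpha'$, we obtain

$$\|F(\omega,\cdot)\|_2^2\le\mathbb E\big[\min\{1,2|\theta|+10\eta\}^{|P|}\big]\,\|f\|_2^2.$$

Apart from at most $d$ terms, $Q^2\theta$ is a sum of independent signs. Bonami's inequality gives $\|\theta\|_d=O(\eta)$, and the second claim follows. ◀

Put $\kappa=Q^{1/4}$, and assume $\kappa\ge256$. A set $\mathcal A$ in a product space is *global* if prescribing any set $S$ of coordinates leaves it with conditional measure at most $\kappa^{|S|}\mu(\mathcal A)$.

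► **Lemma 9.** *If $\mathcal A$ is global and $\ell\ge1$, then*

$$\Big(\sum_{|P|=\ell}\|\mathcal A^{=P}\|_2^2\Big)^{1/2}\le(4d\kappa)^{\ell/2}\mu(\mathcal A)^{1-1/(2d)}.$$

**Proof.** Call the left side $N$, and let $a,a'$ be independent points. Define

$$D_P(a,a')=\sum_{S\subseteq P}(-1)^{|S|}\mathcal A^{=P}(a'_S,a_{P\setminus S}).$$

The zero means give $\mathbb E[\mathcal A(a)D_P]=\|\mathcal A^{=P}\|_2^2$ and $\mathbb E D_P^2=2^\ell\|\mathcal A^{=P}\|_2^2$. Exchanging $a_u$ and $a'_u$ for $u\in P$ changes the sign of $D_P$. Hence $Z=\sum_{|P|=\ell}D_P^2$ is invariant under such exchanges.

Exchange each coordinate independently with probability $1/2$, and let $G(a,a')$ be the probability that the first point then lies in $\mathcal A$. In the signs describing the exchanges, $\sum_PD_P$ becomes a polynomial of degree $\ell$ with norm $Z^{1/2}$. Hölder's and Bonami's inequalities, followed by Cauchy–Schwarz and Jensen, give

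$$N^2\le(2d)^{\ell/2}\,\mathbb E\big[G^{1-1/(2d)}Z^{1/2}\big]\le(2d)^{\ell/2}\mu(\mathcal A)^{1/2-1/(2d)}\,(\mathbb E[GZ])^{1/2}.$$

By invariance, $\mathbb E[GZ]=\mathbb E[\mathcal A(a)Z]$. Each $D_P^2$ involves only $\ell$ coordinates of $a$, so globalness bounds this by $\kappa^\ell\mu(\mathcal A)2^\ell N^2$. The claim follows. ◀

A *piece* prescribes $a_I$ and $\beta_I$ on a set $I$ of sites and requires the remaining coordinates to lie in a rectangle $\mathcal A\times\mathcal B$. Its *weight* is

$$\Phi=\nu(a_I,\beta_I)\,\big(\mu(\mathcal A)\mu(\mathcal B)\big)^{1/4},$$

where $\mu$ refers to the remaining coordinates.

► **Lemma 10.** *Every rectangle can be partitioned into pieces whose two sides are global, such that $\sum\kappa^{|I|/4}\Phi=O(1)$.*

**Proof.** We first describe how to *split* a piece along $\mathcal A$. Splitting along $\mathcal B$ is symmetric.

Let $\mathcal A_1=\mathcal A$. While $\mathcal A_i$ is nonempty, let $\mu_i$ be its measure. Choose a largest set $S_i$, possibly empty, with values $\xi_i$ for which the conditional measure $\mu_i'$ of $\mathcal A_i$ is at least $\kappa^{|S_i|}\mu_i$. Remove the strings with these values to obtain $\mathcal A_{i+1}$. By maximality, the removed set is global in the coordinates outside $S_i$. Since $\mu(\xi_i)\mu_i'=\mu_i-\mu_{i+1}$,

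$$\sum_i\kappa^{3|S_i|/4}\mu(\xi_i)(\mu'_i)^{1/4}\le\sum_i(\mu_i-\mu_{i+1})\mu_i^{-3/4}\le4\mu(\mathcal A)^{1/4}.\tag{6}$$

For each $i$, partition $\mathcal B$ by the values of $\beta_{S_i}$. This produces the *children* of the piece. Summed over these values, the $\nu$-measure of their prescribed coordinates is $\nu(a_I,\beta_I)\mu(\xi_i)$. The reason is that, given $\omega$ and $\alpha$, the sites are independent and $a_{S_i}$ has distribution $\mu$.

Suppose that $\mathcal B$ is global. Prescribing $\beta_{S_i}$ increases its measure by a factor of at most $\kappa^{|S_i|}$, so (6) gives

$$\sum_{\text{children}}\kappa^{|S|/2}\,\Phi(\text{child})\le4\Phi,\tag{7}$$

where $S$ is the set of newly prescribed sites.

We claim that a piece with one global side can be partitioned into pieces with two global sides and prescribed sets $I'$, such that $\sum\kappa^{|I'\setminus I|/4}\Phi'\le4\Phi$. Use induction on the number of remaining sites, and split along the other side. A child with $S=\emptyset$ is finished. Every other child has one global side and, by induction, contributes at most $4\kappa^{|S|/4}\le\kappa^{|S|/2}$ times its weight. Thus (7) proves the claim.

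Finally, split the given rectangle along $\mathcal A$, and bound the measures of the second sides by one. By (6), the children satisfy $\sum\kappa^{3|S|/4}\Phi=O(1)$. Each has a global side, and the claim finishes the proof. ◀

► **Lemma 11.** *Every rectangle has $\Lambda^*$-measure at least $-O(\eta^{d/16})$.*

**Proof.** By Lemma 10, it suffices to show that a piece with two global sides has measure at least $-O(\eta^{d/16})\kappa^{|I|/4}\Phi$. Write $\bar\mu=\mu(\mathcal A)\mu(\mathcal B)$ and $\bar\nu=\nu(a_I,\beta_I)$.

The absolute value of the measure is at most $\bar\nu\min\{\mu(\mathcal A),\mu(\mathcal B)\}\le\Phi$. This settles the case $|I|>d$, since $\kappa^{d/4}=\eta^{-d/16}$.

Let $|I|\le d$, and let $g(\omega)$ be the probability of the prescribed values given $\omega$. It depends on at most $2d$ variables, so $0\le\Lambda(g)\le\bar\nu$. Conditioning on the prescribed values fixes at most $d$ entries of $\alpha$, in a way that does not depend on $\omega$. Let $F_P$ be the function that Lemma 8 associates with $\mathcal A^{=P}$. It has mean zero in each coordinate of $\beta_P$. By orthogonality, the measure of the piece is

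$$\sum_P\mathbb E_\beta\Big[\mathcal B^{=P}(\beta)\,\Lambda\big(gF_P(\cdot,\beta_P)\big)\Big].\tag{8}$$

The term with $P=\emptyset$ is $\Lambda(g)\bar\mu$. By Lemma 8 and Cauchy–Schwarz, the terms with $|P|>d$ have total absolute value $O(\eta^{d/2})\bar\nu\bar\mu^{1/2}\le O(\eta^{d/2})\Phi$.

Let $1\le|P|\le d$. For fixed $\beta_P$, the functions $g$ and $F_P$ together involve at most $4d=k$ variables. On these, $\Lambda$ is a nonnegative measure, so

$$\Lambda(gF_P)^2\le\Lambda(g)\,\Lambda(gF_P^2).$$

Average over $\beta_P$. By Lemma 8, the average of $F_P^2$ does not depend on $\omega$, and hence

$$\|\Lambda(gF_P)\|_2\le\Lambda(g)\,O(\eta^{|P|/2})\,\|\mathcal A^{=P}\|_2.$$

Apply Cauchy–Schwarz and Lemma 9 for each size of $P$. Since $\kappa\sqrt\eta=\eta^{1/4}$, these terms of (8) have total absolute value

$$O(\eta^{1/4})\,\Lambda(g)\,\bar\mu^{1-1/(2d)}.$$

If $\bar\mu\ge\eta^{d/4}$, this is $O(\eta^{1/8})\Lambda(g)\bar\mu$, which the term with $P=\emptyset$ absorbs for large $B$. Otherwise it is at most $\bar\nu\bar\mu^{1/2}\le\eta^{d/16}\Phi$. ◀

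► **Theorem 12.** *Fix $C,\varepsilon>0$ and let $n$ be sufficiently large. For every formulation of size at most $n^C$, there is a two-location instance with acyclic binary rewards such that $\mathrm{OPT}>0$ and $\mathrm{LP}<\mathrm{OPT}/n^{1/3-\varepsilon}$.*

**Proof.** Choose $q$ with $(q-3)/(3q+3)>1/3-\varepsilon$. Then choose $d>16(3q+3)(C+2)$ and put $k=4d$. Let $B$ be the largest multiple of three with $mMQ^3\le n$. For large $n$, we have $n\le2mMQ^3=O(Q^{3q+3})$.

Call $a$ *complete* if every column contains a listed site. For every $\omega$, this fails with probability at most $me^{-Q/2}$. The values $\zeta_j$ alternate along $V$, so Lemma 1 gives $\mathrm{OPT}\ge(2m/3-1)/4$ for every complete $a$.

Suppose that $\mathrm{LP}\ge Q^3$ for all complete $a$. Fix a feasible lift of each permutation. By linear programming duality, the objective minus $Q^3$ is a nonnegative combination of the slacks and the constant one. Therefore

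$$G(a,\beta):=\mathbf 1(a\text{ complete})\,\big(\operatorname{loss}(a,\beta)-Q^3\big)=\sum_{i=0}^{\lfloor n^C\rfloor}f_i(a)\,g_i(\beta)$$

with nonnegative functions $f_i$ and $g_i$. Every summand is bounded by $\max G\le n^2$. Decomposing $f_i$ and $g_i$ into level sets writes the summand as a nonnegative combination of rectangles of total weight at most $n^2$. Lemma 11 gives

$$\Lambda^*(G)\ge-O(n^{C+2}Q^{-d/16})=-o(1).$$

On the other hand, $\Lambda^*$ has total mass at least one and total variation $O(1)$. Omitting the incomplete strings thus changes $\Lambda^*(\operatorname{loss}-Q^3)$ by $o(1)$. Lemma 7 gives $\Lambda^*(G)\le O(Q^2)-Q^3$, a contradiction.

Hence some complete instance has $\mathrm{LP}<Q^3$. It satisfies $\mathrm{OPT}/Q^3=\Omega(Q^{q-3})$, which exceeds $n^{1/3-\varepsilon}$ for large $n$. ◀

## 6 Conclusion

For two locations, the worst-case gap of TVP-XYB is at least linear. Polynomially many additional variables and inequalities reduce it to $O(n^{1/3}\log n)$, and no compact linear formulation that is independent of the data achieves a smaller exponent. TVP-P serves to locate this limit and is too large for practical use.

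For general symmetric metrics, Theorem 12 shows that the exponent is at least $1/3$, but we have not determined its value. The lower bound also makes no statement about formulations of superpolynomial size, constraints generated from the instance, or semidefinite relaxations.
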